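# Singularities and the Running Time of Fiber Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fiber walk of Diaconis and Sturmfels samples from a discrete exponential family, given its sufficient statistic, by repeatedly redrawing $D$ of the $N$ observations. We find its worst-case rate of convergence as $N\to\infty$. The family is any fixed one on a finite set whose toric ideal is nonzero, and $D$ is any fixed bound on the degrees of a generating set. The relaxation time has exact order $N^\kappa$, where $\kappa$ is a rational number determined by the singularities of the projective toric variety. If the variety is smooth, then $\kappa=1$ and the mixing time has order $N\log N$. If it is singular, then $\kappa\ge2$ and the mixing time lies between the orders $N^\kappa$ and $N^\kappa\log N$. The exponent need not be an integer, and for ranked data it tends to infinity with the number of items.

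## 1. Introduction

Roll $N$ dice and record the total. To generate another outcome with that total, pick three dice at random and reroll them until their sum is what it was before. Then repeat. For ordinary dice, order $N\log N$ repetitions are needed in the worst case.

Now use four-sided dice with faces $0,4,5,6$. The walk is still connected, through the identities
$$4+6=5+5,\qquad 4+4+4=0+6+6 .$$
But its worst-case relaxation time has order $N^{12/5}$. The reason is geometric. The first die corresponds to the rational normal curve, which is smooth. The second corresponds to the curve $(s^4,s^5,s^6)$, and $12/5$ is an invariant of its singular point.

This paper shows that every finite exponential family behaves in one of these two ways. Let $\mathcal X$ be a set of $n$ cells and let $T:\mathcal X\to\mathbb Z^d$. Assume $\omega\cdot T(x)=1$ for some $\omega$ and all $x$, so that the statistic determines the sample size. The *big fiber* $\mathcal Y_t$ consists of the sequences $(x_1,\dots,x_N)$ with $\sum T(x_i)=t$. The *little fiber* $\mathcal X_t$ consists of their vectors of counts $g:\mathcal X\to\mathbb N$. The uniform distribution on $\mathcal Y_t$ induces the hypergeometric distribution $H_t(g)\propto1/g!$, where $g!=\prod g(x)!$. This is the distribution needed for exact conditional tests.

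The *fiber walk* picks $D$ of the $N$ positions at random. It replaces their contents by a uniformly chosen element of $\mathcal X^D$ with the same sum of $T$-values. We follow the counts, which form a reversible chain $K$ on $\mathcal X_t$. Diaconis and Sturmfels (1998) introduced this walk for problems where a full list of moves is too large to compute. They showed that it connects every fiber when the toric ideal $\mathcal I_T$ is generated in degrees at most $D$. They left its running time open.

Let $\tau(t)$ be the reciprocal of the spectral gap, with $\tau(t)=0$ on one-point fibers. Let $\tau_N$ be its maximum over all fibers of sample size $N$. Let $\mathrm{mix}_N$ be the least number of steps that gives total variation distance at most $1/4$ from every start in every such fiber.

Let $V\subset\mathbb C^n$ be the zero set of $\mathcal I_T$. Call $T$ *smooth* if $V\setminus\{0\}$ is smooth, and *singular* otherwise. Equivalently, $T$ is smooth if, at each vertex $v$ of the polytope $\operatorname{conv}T(\mathcal X)$, the vectors $T(x)-v$ generate a free semigroup. Throughout, $N$ is large, and $c,C$ and the constants in $\asymp$ are positive and independent of $N$ and $t$.

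**THEOREM 1.1.** Fix $T$ with $\mathcal I_T\ne0$, and fix $D$ such that $\mathcal I_T$ is generated in degrees at most $D$. There is a rational number $\kappa=\kappa(T)$, independent of $D$, such that
$$\tau_N\asymp N^\kappa .$$

(a) If $T$ is smooth, then $\kappa=1$ and $\mathrm{mix}_N\asymp N\log N$.

(b) If $T$ is singular, then $\kappa\ge2$ and $cN^\kappa\le \mathrm{mix}_N\le CN^\kappa\log N$.

The exponent has a local description. Take a function in the ideal that is bounded by one on a ball of radius $\varepsilon$, and write it in terms of generators. The coefficients may have to be as large as $\varepsilon^{-\kappa}$, and need be no larger. Thus connectivity asks whether division by the moves is possible, and the running time asks what it costs at scale $N^{-1/2}$.

Slow convergence comes from statistics near the boundary of the polytope. These are sparse data sets, for which exact tests are most needed.

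**THEOREM 1.2.** With $T$ and $D$ as above, fix a compact subset $\Delta$ of the relative interior of $\operatorname{conv}T(\mathcal X)$. Then $\tau(t)\le C_\Delta N$ whenever $t/N\in\Delta$.

Section 2 turns the spectral gap into a division problem and reviews earlier work. Section 3 supplies the analytic tools. Section 4 constructs $\kappa$ and treats relaxation times, and Section 5 treats total variation. Section 6 works out tables, dice and ranked data.

We do not estimate how the constants depend on $T$ and $D$. We also do not decide whether the logarithm in (b) can be removed.

## 2. Stochastic preliminaries

**A. Fibers as spaces of polynomials.** Let $R=\mathbb C[z_x:x\in\mathcal X]$, with the norm of $L^2(\gamma)$, where $d\gamma=\pi^{-n}e^{-|z|^2}dz$. Monomials are orthogonal, $\|z^g\|^2=g!$, and the adjoint of multiplication by $z_x$ is $\partial_x$. Represent a function $F$ on $\mathcal X_t$ by
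$$f=\sum_{g\in\mathcal X_t}F(g)\,z^g/g!.$$
Up to a constant factor this is an isometry from $L^2(H_t)$. The function $F$ has mean zero exactly when $f\in\mathcal I_T$. The space $R_N$ of forms of degree $N$ is the orthogonal sum of the spaces attached to the fibers.

Let $P=(p_1,\dots,p_L)$ be an orthonormal basis of the degree $D$ part of $\mathcal I_T$, and write $Ph=\sum p_ih_i$. Let $I$ be the ideal generated by $P$. It agrees with $\mathcal I_T$ in degrees at least $D$.

**LEMMA 2.1.** On $R_N$ we have $\binom ND(1-K)=PP^*$. The eigenvalues of $K$ lie in $[0,1]$, and
$$\tau(t)=\binom ND\max_f\frac{\min\{\|h\|^2:Ph=f\}}{\|f\|^2},\tag{2.1}$$
where $f$ runs over the nonzero elements of $I$ attached to $\mathcal X_t$. Letting $f$ run over all nonzero elements of $I_N$ gives $\tau_N$.

PROOF: Let $k(\alpha,\beta)$ be the transition matrix for samples of size $D$. The operator $(z^\alpha/\alpha!)\partial^\beta$ sends $F$ to the function $g\mapsto\binom g\alpha F(g-\alpha+\beta)$. Therefore
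$$\binom NDK=\sum_{\alpha,\beta}k(\alpha,\beta)\frac{z^\alpha}{\alpha!}\partial^\beta .$$
This is the image of $k$ under the linear map that takes the rank one operator $p\langle\cdot,q\rangle$ on $R_D$ to $pq^*$. That map takes the identity to $\binom ND$. Since $1-k$ is the orthogonal projection $\sum p_i\langle\cdot,p_i\rangle$, the first claim follows.

On the big fiber the walk is an average of conditional expectations, so its eigenvalues lie in $[0,1]$. Finally, the minimum in (2.1) equals $\langle(PP^*)^{-1}f,f\rangle$. □

We may allow entire functions $h$ in (2.1), since passing to the component of degree $N-D$ does not increase the norm.

**B. Two estimates.** Write $\hat z=(|z_x|)_x$. If a weight $w\ge0$ depends only on $\hat z$, then monomials remain orthogonal for $w\,d\gamma$. Hence
$$\int w|f|^2d\gamma=\sum_g\frac{|F(g)|^2}{g!}\,E_gw,\tag{2.2}$$
where under $E_g$ the $|z_x|^2$ are independent gamma variables with shapes $g(x)+1$. By Gaussian concentration, uniformly in $g$,
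$$P_g\{|\hat z-\sqrt g|>y\}\le Ce^{-cy^2}.\tag{2.3}$$

Next put $J(a|b)=a\log(a/b)-a+b$, summed over coordinates when $a,b$ are vectors. For each fixed $\lambda>1$,
$$J(a|b)\asymp(\sqrt a-\sqrt b)^2+a\log^+\!\big(a/(\lambda b)\big).\tag{2.4}$$
Let $\Phi(g)=-\log H_t(g)$, so that $0\le\Phi\le N\log n$. If $m\in V$ has positive coordinates, then $H_t$ is the law of independent Poisson counts with means $m$, conditioned on $t$. Conditioning only raises the probability of $g$, so Stirling's formula gives
$$\Phi(g)\le J(g|m)+C\log N.\tag{2.5}$$

**C. Literature review.** For two-way tables and $D=2$, the fiber walk is a lumped and lazy form of random transpositions, analyzed by Diaconis and Shahshahani (1981). Caputo and Parisi (2024) treat related walks for products of several factors. The fiber walk is also a finite-state version of Kac's collision process. Carlen, Carvalho and Loss (2003) and Caputo (2008) prove gaps of order $1/N$ for a number of such processes. Theorem 1.1 identifies the finite models for which the fiber walk has such a gap uniformly in the conserved quantities, and finds the order of the gap in all the others.

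For a general fixed model, Windisch (2015) shows that walks adding one move at a time need not mix in time polynomial in $\log N$. Stanley and Windisch (2016) give conditions under which heat-bath walks along lines are expanders. Those mixing results concern the uniform distribution on $\mathcal X_t$. There is also a large literature on two-way tables of growing size; recent contributions include Fu, Qin and Wang (2026) and OpenAI (2026). It concerns a different limit from ours.

The representation in Section 2A is the one used for reacting particles by Doi (1976). Division with norm bounds was studied by Shalit (2011), who noted that a generating set can be unstable by a power of the degree. His aim was the Arveson–Douglas conjecture, now proved by Bruce and Dor-On (2026) and by Ding, Fang and Tang (2026a). Gaussian division and Hilbert schemes appear in Ding, Fang and Tang (2026b).

Section 3 belongs to this circle of ideas, and we claim no priority for it. It follows Hörmander (1990, Section 7.6), with the local constants made uniform. We give the proofs because we need a form that accepts arbitrary local costs. The new results are in Sections 4–6. For standard facts about toric varieties see Gelfand, Kapranov and Zelevinsky (1994, Chapter 5).

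## 3. Division with bounds

Let $E$ be a finite-dimensional vector space and $M\subset R\otimes E$ a submodule. Write $M_{\le r}$ for its elements of degree at most $r$. A *section of $M$* is a holomorphic $E$-valued function that is locally a holomorphic combination of elements of $M$.

We use two standard facts (Hörmander 1990, Chapter VII). On a ball, every section is a holomorphic combination of generators, and hence a locally uniform limit of elements of $M$. For a polynomial matrix $Q$, every holomorphic solution of $Qh=0$ is a section of the module of polynomial solutions.

**A. Division on a ball.** The first lemma combines Gröbner division in a weighted $\ell^1$ norm, as in Shalit (2011), with a compactness argument in the spirit of Douady (1966).

**LEMMA 3.1.** Given $M$, there are $r,m,\theta\ge1$ and $C$ with the following property. For every Hermitian norm on $E$ and every ball $B=B(a,\rho)$, there are $q_1,\dots,q_m\in M_{\le r}$, bounded by one on $B$, such that every bounded section $f$ on $B(a,\theta\rho)$ can be written on $B$ as $f=\sum h_iq_i$, with $h_i$ holomorphic and
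$$\sup_B|h_i|\le C\sup_{B(a,\theta\rho)}|f|.$$

PROOF: Choosing an orthonormal basis of $E$, translating and dilating all preserve the numbers $\dim M_{\le k}$. So it suffices to treat all submodules with these dimensions at once, on a single pair of balls $B(0,1/\theta_0)\subset B(0,\theta_0)$.

Homogenize with a new variable $z_0$. The graded submodules $G\subset R[z_0]\otimes E$ with $\dim G_k=\dim M_{\le k}$ for all $k$ form a closed subset $\mathcal H$ of a product of Grassmannians. Thus $\mathcal H$ is compact.

Fix $G\in\mathcal H$ and a homogeneous, monic, lexicographic Gröbner basis $\ell_1,\dots,\ell_m$, with initial monomials $\mu_i$. Assign positive weights to the variables and basis vectors, and let $\|\cdot\|_w$ be the resulting weighted $\ell^1$ norm of the coefficients. The weights can be chosen, with $z_0$ of weight one, so that
$$\|\ell_i-\mu_i\|_w<\tfrac12\|\mu_i\|_w .$$
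Every $G'$ near $G$ contains forms $\ell_i'$ of the same degrees that satisfy the same inequalities.

Write each degree $k$ monomial of $\operatorname{in}(G)$ in one fixed way as $z^\beta\mu_i$, and send it to $z^\beta\ell'_i$. The resulting linear map $\Theta:\operatorname{in}(G)_k\to G'_k$ satisfies $\|\Theta v-v\|_w\le\frac12\|v\|_w$. It is injective, and so bijective by dimension. Hence every form $f\in G'$ equals $\sum h_i\ell'_i$ with $\sum\|h_i\mu_i\|_w\le2\|f\|_w$.

Cover $\mathcal H$ by finitely many such neighborhoods and set $z_0=1$. For large $\theta_0$, each of the finitely many norms satisfies
$$c\sup_{B(0,1/\theta_0)}|f|\le\|f\|_w\le C\sup_{B(0,\theta_0/2)}|f|.$$
After rescaling the $\ell'_i$, this proves the lemma for polynomial $f$. Approximation and Montel's theorem give the general case. □

**B. Slow norms.** A *slow norm* on $E$ is a family $|v|_z=|A(z)v|$, where $A(z)$ is an everywhere injective polynomial matrix and
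$$|\partial_xA(z)v|\le\eta\,|A(z)v|\quad\text{for all }x,z,v,\qquad\text{with }\eta<\eta_*=1/(2\sqrt n).$$
Constant Hermitian norms are slow, with $\eta=0$. Integration along a segment gives $|v|_z\le e^{|z-a|/2}|v|_a$.

Put $\|f\|_U^2=\int_U|f(z)|_z^2\,d\gamma$ and $e_a(z)=\exp(\langle z,a\rangle-|a|^2/2)$. Since $|e_a|^2e^{-|z|^2}=e^{-|z-a|^2}$, the mean value inequality gives, for holomorphic $f$,
$$c\|f\|_{B(a,\rho)}\le\sup_{B(a,\rho)}|f/e_a|_a\le C\|f\|_{B(a,2\rho)}.\tag{3.1}$$
In this section constants may depend on $M$, $\rho$ and $\eta$. They never depend on $a$, and they depend on the norm only through $\eta$.

**LEMMA 3.2.** Let $E$ have a slow norm. Take $r,\theta$ from Lemma 3.1, put $E_1=M_{\le r}$, and define $Q:R\otimes E_1\to M$ by $h\otimes q\mapsto hq$. There is a slow norm on $E_1$, with parameter $(\eta+\eta_*)/2$, such that $|Q(z)q|_z\le|q|_z$ and the following holds. Every section $f$ of $M$ of finite norm on $B(a,2\theta\rho)$ equals $Qh$ on $B(a,\rho)$, with $h$ holomorphic and
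$$\|h\|_{B(a,\rho)}\le C\|f\|_{B(a,2\theta\rho)}.$$

PROOF: Let $\lambda=2/(\eta_*-\eta)$ and define
$$A_1(z)q=\big(\lambda^{|\alpha|}A(z)\,\partial^\alpha q(z)\big)_{|\alpha|\le r}.$$
This matrix is injective, and the product rule gives $|\partial_xA_1q|\le(\eta+1/\lambda)|A_1q|$. The entry with $\alpha=0$ bounds $Q$.

Apply Lemma 3.1 to $f/e_a$, using the norm $|\cdot|_a$ on $E$, to get $f/e_a=\sum h_iq_i$. By Cauchy's inequalities, $|A_1(a)q_i|\le C$. Now take $h=e_a\sum h_i\otimes q_i$ and use (3.1). □

**C. Patching.** Let $\mathcal U_\rho$ be the cover of $\mathbb C^n$ by the balls $B(a,\rho)$, $a\in\mathbb Z^{2n}$, where $\rho\ge\rho_0=n+1$. We use alternating Čech cochains, with coboundary $\delta$. The squared norm of a cochain is the sum of the squared norms of its components.

**LEMMA 3.3.** Let $E$ have a slow norm and let $\nu\ge1$. Every holomorphic $E$-valued $\nu$-cocycle $\varphi$ of finite norm on $\mathcal U_{\rho_0}$ equals $\delta b$, with $b$ holomorphic and $\|b\|\le C\|\varphi\|$.

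PROOF: The matrix $A$ embeds $E$ in a flat bundle, and each component of the second fundamental form has norm at most $\eta$. So the curvature of the metric $|\cdot|_z^2e^{-|z|^2}$ is at least $1-n\eta^2\ge3/4$ in the sense of Nakano. We use the $L^2$ existence theorem for such metrics (Demailly 1982, Théorème 4.1): on any convex open set, a square integrable $\bar\partial$-closed $(0,s)$-form $\psi$ with $s\ge1$ equals $\bar\partial v$, where $\|v\|\le C\|\psi\|$ and $C$ is independent of the set.

We prove the lemma for cochains of $\bar\partial$-closed $(0,s)$-forms, for all $s\ge0$, by induction on $\nu$. Let $\chi_a$ be a smooth partition of unity subordinate to the cover, made of translates of one function. Put $b'_\sigma=\sum_a\chi_a\varphi_{a\sigma}$. Then $\delta b'=\varphi$, and $\bar\partial b'$ is a cocycle. Both $b'$ and $\bar\partial b'$ have norm at most $C\|\varphi\|$.

If $\nu=1$, then $\bar\partial b'$ is a global form. Solve $\bar\partial v=\bar\partial b'$ on $\mathbb C^n$ and take $b=b'-v$. If $\nu>1$, induction gives $\bar\partial b'=\delta b''$ with $\bar\partial b''=0$. Solve $\bar\partial v=b''$ on each intersection of balls and take $b=b'-\delta v$. □

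**LEMMA 3.4.** Let $E$ have a slow norm, let $M\subset R\otimes E$, and let $\nu\ge1$. There are $\rho$ and $C$ such that every $\nu$-cocycle $\varphi$ of sections of $M$ on $\mathcal U_\rho$, of finite norm, restricts on $\mathcal U_{\rho_0}$ to $\delta b$. Here $b$ consists of sections of $M$ and $\|b\|\le C\|\varphi\|$.

PROOF: Use descending induction on $\nu$, for all $E$ and $M$ together. For large $\nu$ there is nothing to prove, because no $\nu+1$ distinct balls of $\mathcal U_{\rho_0}$ meet.

For the inductive step, take $E_1,Q$ from Lemma 3.2 and let $M_1=\ker Q$. Let $\rho_1$ be the radius for $M_1$ and $\nu+1$, and put $\rho=(2\theta+2)\rho_1$. If the balls $B(a_i,\rho_1)$, $0\le i\le\nu$, meet, then every $B(a_i,\rho)$ contains $B(a_0,2\theta\rho_1)$. So Lemma 3.2 gives a cochain $h$ on $\mathcal U_{\rho_1}$ with $Qh=\varphi$.

Now $\delta h$ is a cocycle of sections of $M_1$. By induction, $\delta h=\delta h'$ on $\mathcal U_{\rho_0}$, with $Qh'=0$. By Lemma 3.3, $h-h'=\delta h''$. Thus $\varphi=\delta(Qh'')$. Each step multiplies norms by at most a constant. □

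**PROPOSITION 3.5.** Let $Q$ be a polynomial matrix. There are $\rho$ and $C$ such that the following holds for every Hermitian norm on its source. Suppose $f$ is entire, and $f=Qh_a$ on $B(a,\rho)$ with $h_a$ holomorphic, for each $a\in\mathbb Z^{2n}$. If the sum below is finite, then $f=Qh$ with $h$ entire and
$$\|h\|^2\le C\sum_a\|h_a\|^2_{B(a,\rho)}.$$

PROOF: Apply Lemma 3.4 to $M=\ker Q$ and the cocycle $\delta(h_a)$. The functions $h_a-b_a$ agree on the overlaps of $\mathcal U_{\rho_0}$, and so define $h$. □

## 4. The exponent

**A. A local condition.** For a real number $s$, consider the following statement.

> $(\mathrm{Div}_s)$ There is $C$ such that, for $1\le|u|\le2$ and $0<\varepsilon\le1/C$, every section $f$ of $I$ with $|f|\le1$ on $B(u,\varepsilon)$ equals $Ph$ on $B(u,\varepsilon/C)$, with $h$ holomorphic and $|h|\le C\varepsilon^{-s}$.

Say that it *holds at $u_0$* if any sequences $u_k\to u_0$ and $\varepsilon_k\to0$ have a subsequence along which the conclusion holds with one constant. If it holds at every point of a compact set, then it holds uniformly for $u$ in that set. Indeed, counterexamples for $C=1,2,\dots$ would have a convergent subsequence.

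The condition at $u_0$ is unchanged by a holomorphic change of coordinates or a change of local generators. So it depends only on the germ of $V\subset\mathbb C^n$ at $u_0$. In particular it does not depend on $D$.

Write $I_u$ for the ideal of germs of sections at $u$, and $\mathfrak m_u$ for the maximal ideal.

**LEMMA 4.1.** (a) $(\mathrm{Div}_1)$ holds at smooth points of $V$ and at points outside $V$.

(b) Suppose $(\mathrm{Div}_s)$ holds. If $u\in V\setminus\{0\}$ and some $f\in I_u\setminus\mathfrak m_uI_u$ vanishes to order $e$ at $u$, then $s\ge e$. In particular $s\ge1$, and $s\ge2$ if $T$ is singular.

PROOF: (a) Outside $V$, divide by a generator that does not vanish. At a smooth point, choose coordinates in which the ideal is $(y_1,\dots,y_j)$, and let $|f|\le1$ on the polydisc of radius $\varepsilon$ about $u$.

If $|y_i(u)|\ge\varepsilon/2$ for some $i\le j$, divide by $y_i$ on the polydisc of radius $\varepsilon/4$. Otherwise we can set $y_1,\dots,y_j$ to zero, one at a time, without leaving the polydisc. The successive differences of $f$ have the form $y_ih_i$ and add up to $f$. The maximum principle gives $|h_i|\le4/\varepsilon$.

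(b) We may take $|u|=1$. For small $\varepsilon$ the condition gives $f=Ph$ near $u$, with $|h(u)|\le C\varepsilon^{e-s}$. The class of $f$ in the finite-dimensional space $I_u/\mathfrak m_uI_u$ is nonzero and equals that of $\sum h_i(u)p_i$. So $|h(u)|\ge c$, and $s\ge e$.

If every such $f$ has order one, then $I_u/\mathfrak m_uI_u$ injects into $\mathfrak m_u/\mathfrak m_u^2$. In that case $I_u$ has generators with independent differentials, so $u$ is a smooth point. □

**B. The local cost is semialgebraic.** Division on a ball is an infinite-dimensional problem. The next lemma replaces it, up to constants, by a finite-dimensional one. Let $\rho$ be the radius given by Proposition 3.5 for $P$.

**LEMMA 4.2.** There are constants $r,\sigma,\sigma',C$ and a locally bounded semialgebraic function $\xi:\mathbb C^n\to(0,\infty)$ with the following properties at every $a$.

(i) Every section of $I$ bounded by one on $B(a,\sigma)$ equals $Ph$ on $B(a,\rho)$, with $h$ holomorphic and $|h|\le C\xi(a)$.

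(ii) Suppose every $q\in I_{\le r}$ bounded by one on $B(a,\rho)$ equals $Ph$ on $B(a,\sigma')$, with $h$ holomorphic and $|h|\le y$. Then $\xi(a)\le2y$.

PROOF: Apply Lemma 3.1 to $I$, obtaining $r\ge D$, $m$, $\theta$ and $C_0\ge1$. Put $\sigma=\theta\rho$ and $\epsilon_0=1/(2mC_0)$. An integer $r'\ge r$ will be chosen below.

Let $\xi(a)$ be the infimum of all $y>0$ with this property: for each $q\in I_{\le r}$ bounded by one on $B(a,\rho)$, there is a polynomial vector $h$ of degree at most $r'$ such that
$$|h|\le y\quad\text{and}\quad|q-Ph|\le\epsilon_0\qquad\text{on }B(a,\sigma).$$
The Tarski–Seidenberg theorem shows that $\xi$ is semialgebraic. It is locally bounded because exact division of $I_{\le r}$ by $P$ can be done by a fixed linear map, with coefficients of degree at most $r$. It is positive because $\epsilon_0<1$.

To prove (i), take the $q_i$ of Lemma 3.1 and choose $h^{(i)}$ for them as above, with $y=2\xi(a)$. Apply Lemma 3.1 to the errors. On $B(a,\rho)$ this gives
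$$q_i-Ph^{(i)}=\sum_j\epsilon_{ij}q_j,\qquad|\epsilon_{ij}|\le1/(2m).$$
The matrix $1-(\epsilon_{ij})$ has a bounded holomorphic inverse. So each $q_i$ is exactly divisible by $P$, with coefficients at most $C\xi(a)$. Another use of Lemma 3.1 gives (i).

To prove (ii), apply Lemma 3.1 to the graph module $\Gamma=\{(h,Ph)\}\subset R^{L+1}$, using the norm
$$|(h,v)|^2=|h|^2/y^2+|v|^2 .$$
The resulting constants $r_1,m_1,\theta_1,C_1$ do not depend on $y$. Put $\sigma'=2\theta_1\sigma$.

For $q,h$ as in (ii), the pair $(h,q)$ is a section of $\Gamma$. It is bounded by a constant on $B(a,\sigma')$, because $q$ has bounded degree. On $B(a,2\sigma)$ it is therefore a combination of $m_1$ elements of $\Gamma_{\le r_1}$, each bounded by one, with uniformly bounded holomorphic coefficients.

Replace these coefficients by their Taylor polynomials of degree $j$ at $a$. The error on $B(a,\sigma)$ is at most $C2^{-j}$. Fix $j$ so that this is at most $\epsilon_0$, and put $r'=\max(r,r_1+j)$. We obtain a polynomial pair $(h',Ph')$ with $|h'|\le2y$ and $|q-Ph'|\le\epsilon_0$ on $B(a,\sigma)$. □

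A positive semialgebraic function of one variable is asymptotic at infinity to a constant times a rational power (Bochnak, Coste and Roy 1998). So we may define $\kappa\in\mathbb Q$ by
$$\sup_{|a|=\lambda}\xi(a)\asymp\lambda^{\kappa-D},\qquad\lambda\to\infty.\tag{4.1}$$

**C. Relaxation times.**

**THEOREM 4.3.** The number $\kappa$ is the least $s$ for which $(\mathrm{Div}_s)$ holds, and $\tau_N\asymp N^\kappa$.

PROOF: *The local description.* Dilation by $\lambda$ preserves sections of $I$, and $P(\lambda z)=\lambda^DP(z)$. Taking $\lambda=\sigma/\varepsilon$ and $a=\lambda u$ in Lemma 4.2(i) gives $(\mathrm{Div}_\kappa)$.

Conversely, suppose $(\mathrm{Div}_s)$ holds with constant $C_0$. Apply it at $u=a/|a|$ with $\varepsilon=C_0\sigma'/|a|$. The polynomials $q$ in Lemma 4.2(ii) are uniformly bounded on $B(a,C_0\sigma')$. Hence, for large $|a|$,
$$\xi(a)\le C|a|^{s-D}.\tag{4.2}$$
Thus $s\ge\kappa$.

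*The upper bound.* Let $f\in I_N$. Apply Lemma 4.2(i) to $f/e_a$, and then use (3.1) and Proposition 3.5. This gives $f=Ph$ with
$$\|h\|^2\le C\sum_{a\in\mathbb Z^{2n}}\xi(a)^2\,\|f\|^2_{B(a,2\sigma)}.\tag{4.3}$$
By (4.1), the right side is at most $C\int(1+|z|)^{2(\kappa-D)}|f|^2d\gamma$. By (2.2) and (2.3), this is at most $CN^{\kappa-D}\|f\|^2$. Lemma 2.1 gives $\tau_N\le CN^\kappa$.

*The lower bound.* Let $|a|=\sqrt N$. We verify the hypothesis of Lemma 4.2(ii) with $y^2=CN^{-D}\tau_N$. After a unitary change of variables, $a=(\sqrt N,0,\dots,0)$. Write $z=(z_1,z')$ and $\ell=z_1/\sqrt N$.

Let $q\in I_{\le r}$ be bounded by one on $B(a,\rho)$. For $0\le j\le r$, put $q_j(z)=q((1+j/\sqrt N)z)$. These polynomials lie in $I_{\le r}$ and are uniformly bounded on $B(a,\rho)$. Let $\Lambda_j$ be the Lagrange polynomials for the nodes $0,\dots,r$. Interpolation along the line through $0$ and $z$ gives
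$$q(z)=\sum_{j=0}^r\Lambda_j(z_1-\sqrt N)\,q_j(z/\ell).\tag{4.4}$$

The form $f_j=\ell^Nq_j(z/\ell)$ lies in $I_N$. It equals $\sum_{|\beta|\le r}c_\beta z'^\beta\ell^{N-|\beta|}$ with bounded coefficients $c_\beta$, so $\|f_j\|^2\le CN!/N^N$. By Lemma 2.1, $f_j=Ph_j$, where $h_j$ is homogeneous of degree $N-D$ and
$$\|h_j\|^2\le CN^{-D}\tau_N\,N!/N^N .$$

A form $h$ of degree $e$ satisfies $|h(v)|^2\le\|h\|^2|v|^{2e}/e!$. For $z\in B(a,\sigma')$ we have $|\ell|\ge1/2$ and $|z/\ell|^2\le N+C$. It follows that $|h_j(z/\ell)|^2\le CN^{-D}\tau_N$ there. Also
$$q_j(z/\ell)=f_j(z/\ell)=P(z)\,\ell^{-D}h_j(z/\ell).$$
Substitution in (4.4) gives the required division. Thus $\xi(a)^2\le CN^{-D}\tau_N$ whenever $|a|=\sqrt N$, and (4.1) gives $\tau_N\ge cN^\kappa$. □

Together with Lemma 4.1, this proves the assertions about $\kappa$ and $\tau_N$ in Theorem 1.1.

PROOF OF THEOREM 1.2: Put $\bar T(z)=\sum|z_x|^2T(x)/|z|^2$. A point of $V$ with no zero coordinate is smooth. Every other nonzero point of $V$ is supported on a proper face of the polytope, so $\bar T$ sends it to the boundary.

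Let $\Delta'$ be a compact neighborhood of $\Delta$ in the relative interior. By Lemma 4.1(a), $(\mathrm{Div}_1)$ holds uniformly where $\bar T\in\Delta'$. As in (4.2), $\xi(a)\le C|a|^{1-D}$ for large $a$ with $\bar T(a)\in\Delta'$.

For $g\in\mathcal X_t$ we have $\bar T(\sqrt g)=t/N$. So the weight $\sum_a\xi(a)^21_{B(a,2\sigma)}(z)$ in (4.3) is at most $CN^{1-D}$ whenever $|\hat z-\sqrt g|\le c\sqrt N$ for some $g\in\mathcal X_t$. Elsewhere it is at most $C(1+|z|)^C$. Now (2.2) and (2.3) bound (4.3) by $CN^{1-D}\|f\|^2$ for $f$ attached to $\mathcal X_t$. Apply Lemma 2.1. □

REMARK: A different choice of moves cannot change the exponent. Replace the redrawing step by any fixed symmetric transition matrix on $\mathcal X^D$ that preserves the statistic, commutes with permutations of the positions, and connects all little fibers for large $N$. Then $1-k=\sum p_i\langle\cdot,p_i\rangle$ for forms $p_i$ that generate $\mathcal I_T$ in large degrees. Formula (2.1) and the proof above are unchanged, so the worst spectral gap again has order $N^{-\kappa}$.

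## 5. Total variation

We use two standard bounds (Levin and Peres 2017, Chapter 12). First, $\mathrm{mix}_N\ge(\tau_N-1)\log2$. Second, after $s$ steps from $g$, the distance to $H_t$ is at most
$$\exp\{\Phi(g)/2-s/\tau_N\}.\tag{5.1}$$
The first gives the lower bound in Theorem 1.1(b). The second is not enough by itself, since $\Phi$ can have order $N$.

**A. A lower bound for all models.** We show that $\mathrm{mix}_N\ge cN\log N$. Choose $\alpha\ne\beta$ of degree $D$ with the same statistic. Adding the same few observations to $\lfloor N/D\rfloor\alpha$ and $\lfloor N/D\rfloor\beta$ gives two points of one fiber at distance at least $cN$. Start a walk from each.

The expected increment of the walk is a polynomial in $g$, with Lipschitz constant $C/N$ on the simplex of total $N$. The increments are bounded. Let $v_s$ be the larger of the total variances of the two walks at time $s$, and let $b_s$ be the distance between their means. Then
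$$v_{s+1}\le(1+C/N)v_s+C,\qquad b_{s+1}\ge(1-C/N)b_s-C\sqrt{v_s}/N .$$
For $s\le cN\log N$ with $c$ small, these give $v_s\le N^{1.1}$ and $b_s\ge N^{0.9}$. By Chebyshev's inequality the two laws are at distance $1-o(1)$. They cannot both be within $1/4$ of $H_t$.

**B. The singular case.** The walk moves faster when it is far from the variety. Let $V_+=\{\hat z:z\in V\}$, a closed cone contained in $V$. Let $d(z)$ be the distance from $\hat z$ to $V_+$. This function is 1-Lipschitz, and $d(z)\le\operatorname{dist}(z,V)\le|z|$. Put
$$W(g)=(1+d(\sqrt g))^{2\kappa},\qquad\mathcal E(F)=E[F\,(1-K)F],$$
where $E$ now denotes expectation under $H_t$.

**LEMMA 5.1.** Every real function $F$ on $\mathcal X_t$ satisfies
$$E[WF^2]\le C\big(N^\kappa\mathcal E(F)+E[F^2]\big).$$

PROOF: Let $f$ and $\varphi$ be the polynomials representing $F$ and $WF$, and put $X=\langle f,\varphi\rangle$. We solve $\varphi=Ph+v$ by Proposition 3.5, applied to the matrix $(P,1)$ with the squared norm $N^{D-\kappa}|h|^2+|v|^2$. Let $\rho'$ be the radius it provides.

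If $d(a)$ exceeds a large constant, apply $(\mathrm{Div}_\kappa)$ to the function $1$ at $u=a/|a|$, with $\varepsilon=c\,d(a)/|a|$. This is allowed because $B(u,\varepsilon)$ misses $V$. After dilation we have $1=Ph_a$ on $B(a,\rho')$, with
$$|h_a|\le C|a|^{\kappa-D}d(a)^{-\kappa}.$$
On this ball use the local solution $(\varphi h_a,0)$. On all other balls use $(0,\varphi)$. Patching gives
$$N^{D-\kappa}\|h\|^2+\|v\|^2\le C\int\Big[1+\Big(\frac{1+|z|}{\sqrt N}\Big)^{2(\kappa-D)}\Big]\frac{|\varphi|^2}{(1+d(z))^{2\kappa}}\,d\gamma .$$

By (2.3), the weight multiplying $|\varphi|^2$ has $E_g$-mean at most $C/W(g)$. By (2.2), the right side is therefore at most $CX$. Hence
$$X=\langle P^*f,h\rangle+\langle f,v\rangle\le\big(N^{\kappa-D}\|P^*f\|^2+\|f\|^2\big)^{1/2}(CX)^{1/2}.$$
Lemma 2.1 finishes the proof. □

**LEMMA 5.2.** $\Phi(g)\le C\,W(g)^{1/\kappa}\log N$.

PROOF: Points with positive coordinates are dense in $V_+$. Consider
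$$\psi(\varepsilon)=\inf_{v\in V_+,\,|v|\le1}\ \max\{\min_xv'_x:\ v'\in V_+,\ |v'-v|\le\varepsilon\}.$$
This function is semialgebraic, and it is positive by compactness. So $\psi(\varepsilon)\ge\varepsilon^C$ for small $\varepsilon$.

Scale by $\sqrt N$ and apply this to a point of $V_+$ nearest to $\sqrt g$. We obtain $m\in V$ with all $m_x\ge N^{-C}$ and $|\sqrt m-\sqrt g|\le d(\sqrt g)+1$. Now use (2.4) and (2.5). □

PROOF OF THEOREM 1.1(b): Let $F_s$ be the density of the walk with respect to $H_t$ after $s$ steps. Put $U_s=E[F_s^2]$ and $y_s=\log U_s/\log N$, so that $y_0\le CN$.

Since $F_s\le e^\Phi$ and $E[F_s]=1$, the states with $e^\Phi\le U_s/2$ contribute at most $U_s/2$ to $U_s$. On the other states Lemma 5.2 gives $W\ge cy_s^\kappa$, provided $y_s\ge1$. So Lemma 5.1 gives
$$\mathcal E(F_s)\ge cN^{-\kappa}y_s^\kappa U_s$$
as long as $y_s$ exceeds a constant $C_0$.

The eigenvalues of $K$ lie in $[0,1]$, so $U_{s+1}\le U_s-\mathcal E(F_s)$. Thus
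$$y_{s+1}\le y_s-\frac{c\,y_s^\kappa}{N^\kappa\log N}.$$
Going from level $y\ge2C_0$ to level $y/2$ takes at most $1+Cy^{1-\kappa}N^\kappa\log N$ steps. Because $\kappa\ge2$, these times add up to $O(N^\kappa\log N)$. After that $U_s\le N^{2C_0}$, and the spectral gap finishes the job in $O(N^\kappa\log N)$ further steps. □

This last iteration is the spectral profile method of Goel, Montenegro and Tetali (2006).

**C. The smooth case.** For $\kappa=1$ the argument above gives only $N\log^2N$. To remove a logarithm we follow $\Phi$ along the walk. Put $m_x=g(x)+D$ and
$$S(g)=N^{1-D}\sum_{\alpha\sim\beta}J(m^\alpha|m^\beta),$$
where the sum is over ordered pairs of degree $D$ with the same statistic.

**LEMMA 5.3.** $N(\Phi-K\Phi)\ge cS-C\log N$.

PROOF: Write $(g)_\alpha=g!/(g-\alpha)!$, taken as zero unless $\alpha\le g$. The move from $g$ to $g-\alpha+\beta$ is made with probability $c_{\alpha\beta}(g)_\alpha/\binom ND$, where $c_{\alpha\beta}=k(\alpha,\beta)/\alpha!$ is positive and symmetric. It changes $\Phi$ by at most $\log(m^\beta/(g)_\alpha)$. Hence
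$$\binom ND(\Phi-K\Phi)\ge\sum_{\alpha\sim\beta}c_{\alpha\beta}\Big[J\big((g)_\alpha\,|\,m^\beta\big)+(g)_\alpha-m^\beta\Big].$$

We have $0\le m^\alpha-(g)_\alpha\le CN^{D-1}$. By symmetry, the last two terms sum to $O(N^{D-1})$. By convexity, replacing $(g)_\alpha$ by $m^\alpha$ raises $J$ by at most $(m^\alpha-(g)_\alpha)\log(m^\alpha/m^\beta)$, which is $O(N^{D-1}\log N)$. □

Call a cell $o$ a *vertex* if $T(o)$ is a vertex of the polytope. Suppose $T$ is smooth. Then there are cells $x_1,\dots,x_j$ such that the $T(x_i)-T(o)$ freely generate the semigroup of the $T(x)-T(o)$. The *height* of a cell is the sum of its coordinates in this basis. List $o,x_1,\dots,x_j$ first, and then the remaining cells by increasing height.

For each remaining cell $y$, let $\alpha_y$ consist of one $y$ and $D-1$ copies of $o$. We claim that there is $\beta_y\sim\alpha_y$ which uses only earlier cells. If $T(y)$ equals $T(o)$ or some $T(x_i)$, substitute that cell for $y$.

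Otherwise $y$ has height at least two. The fiber of one $y$ and many copies of $o$ then contains a sample with a different multiset of $T$-values. Since that fiber is connected, some move changes the multiset. The first such move must involve the value $T(y)$, because $T(o)$ is a vertex. It splits the height of $y$ among at least two cells, and so supplies $\beta_y$.

A point of $V$ whose vertex coordinates all vanish is zero. By compactness there is $c_0>0$ such that $S(g)\ge cN$ whenever every vertex has $m_o<c_0N$. Call such states *good*.

In any other state, choose a vertex $o$ with $m_o\ge c_0N$. Call the state *good* if
$$m_y\le A\,m_x\quad\text{for every remaining cell }y\text{ and every }x\text{ in }\beta_y,\tag{5.2}$$
and *bad* otherwise. Here $A$ is a constant, fixed in the next lemma.

**LEMMA 5.4.** Let $T$ be smooth, and put $G(g)=\sum_x\log m_x$. For a sufficiently large fixed $A$:

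(a) $KG-G\ge-C/N$ at every state, and $KG-G\ge1/N$ at bad states.

(b) $\Phi\le C(S+\log N)$ at good states.

PROOF: (a) Cell $x$ loses observations with probability at most $Dg(x)/N$, and then $\log m_x$ drops by at most $C/m_x$. So the expected losses total at most $C/N$, with $C$ independent of $A$.

At a bad state, (5.2) fails for some $y$ and $x$. For large $A$ we have $x\ne o$ and $g(y)\ge m_y/2$. The move $\alpha_y\to\beta_y$ has probability at least $cm_y/N$, and it raises $\log m_x$ by at least $1/(2m_x)$. The expected gain is thus at least $cA/N$. Take $A$ large.

(b) If every vertex has $m_o<c_0N$, use $\Phi\le N\log n$. Otherwise, let $m'$ be the positive point of $V$ that agrees with $m$ at $o,x_1,\dots,x_j$. Each $m'_y/m_o$ is a monomial in the ratios $m_{x_i}/m_o$, so $N^{-C}\le m'_y\le CN$.

Put $n_y=m^{\beta_y}/m_o^{D-1}$, and note that $m'_y=(m')^{\beta_y}/m_o^{D-1}$. Since $m_o\ge c_0N$,
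$$\big|\sqrt{n_y}-\sqrt{m'_y}\big|\le C\sum_{x\in\beta_y}\big|\sqrt{m_x}-\sqrt{m'_x}\big|.$$
Sums over $\beta_y$ count multiplicity. By (5.2),
$$m_y\log^+\frac{m_y}{2^{D+1}m'_y}\le m_y\log^+\frac{m_y}{2n_y}+A\sum_{x\in\beta_y}m_x\log^+\frac{m_x}{2m'_x}.$$
These two bounds and (2.4) give
$$J(m_y|m'_y)\le CJ(m_y|n_y)+C\sum_{x\in\beta_y}J(m_x|m'_x).$$

Also $J(m_y|n_y)=m_o^{1-D}J(m^{\alpha_y}|m^{\beta_y})\le CS$. Induction along the list yields $J(m|m')\le CS$. Finally $J(g|m')\le J(m|m')+C\log N$, and (2.5) applies. □

PROOF OF THEOREM 1.1(a): Put $\Psi=\log(1+\Phi)-\epsilon G$. Suppose $\Phi(g)\ge A'\log N$. By concavity of the logarithm and Lemmas 5.3 and 5.4,
$$N(K\Psi-\Psi)\le\begin{cases}-c+C\epsilon+C/A'&\text{at good states,}\\-\epsilon+C/A'&\text{at bad states.}\end{cases}$$
Choose $\epsilon$ small and then $A'$ large, so that both bounds are negative constants.

The range of $\Psi$ has length $O(\log N)$. So the walk reaches $\{\Phi<A'\log N\}$ in expected time $O(N\log N)$ from any start. From there, (5.1) and $\tau_N\asymp N$ give distance at most $1/8$ after $O(N\log N)$ further steps. Markov's inequality and the strong Markov property give the upper bound. The lower bound is Section 5A. □

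## 6. Examples

**A. Contingency tables.** For independence in a two-way table, or complete independence in a higher-way table, $V$ is the cone over a product of projective spaces. These models are smooth, so $\mathrm{mix}_N\asymp N\log N$.

Now consider conditional independence of two variables given a third, each with at least two levels. Here $V$ is a product of such cones, one for each layer. It is singular where a layer vanishes. So the worst fibers need at least order $N^2$ steps, although quadratic moves generate the ideal.

For no three-way interaction in a $2\times2\times2$ table, the ideal is generated by one quartic. It vanishes to order three at each coordinate point, so Lemma 4.1(b) gives $\kappa\ge3$.

**B. Dice.** Here $T(x)=(1,x)$. Consecutive faces give the rational normal curve, which is smooth and whose ideal is generated by quadrics. This is the first example of the introduction.

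**PROPOSITION 6.1.** For $\mathcal X=\{0,4,5,6\}$, the ideal is generated in degrees at most three and $\kappa=12/5$.

PROOF: The forms $z_5^2-z_4z_6$ and $z_0z_6^2-z_4^3$ define a complete intersection of degree six. It contains the toric curve, which also has degree six, so these forms generate $\mathcal I_T$. The semigroup at the face $6$ is free, so the only singular point is at the face $0$.

There we use the coordinates $x=z_4/z_0$, $w=z_5/z_0$ and $y=z_6/z_0$, with $z_0$ as a passive parameter. Put
$$p_1=w^2-xy,\qquad p_2=y^2-x^3,\qquad q=w^4-x^5=(w^2+xy)p_1+x^2p_2 .$$

*Lower bound.* On the ball of radius $\varepsilon=\delta^{5/4}$ about $x=\delta$, $y=w=0$, we have $|q|\le C\delta^5$. If $q=h_1p_1+h_2p_2$, then $h_2=\delta^2$ at the center. The ratio is $\delta^{-3}=\varepsilon^{-12/5}$, so $\kappa\ge12/5$.

*A division rule.* Use a weighted $\ell^1$ norm on power series. Suppose $\|q_i-\mu_i\|\le\frac12\|\mu_i\|$ for $i=1,2$, where $\mu_1,\mu_2$ are coprime terms. Let $f=h_1q_1+h_2q_2$, with $h_i$ of finite norm. Dividing $h_2$ by $q_1$ with a geometric series, we may arrange that no term of $h_2$ is divisible by $\mu_1$. Then $h_1\mu_1$ and $h_2\mu_2$ share no monomial. Hence
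$$\|h_1\mu_1\|+\|h_2\mu_2\|\le2\|f\|.\tag{6.1}$$

*Upper bound.* Take a sequence of centers $(x_0,y_0,w_0)\to0$ and radii $\varepsilon\to0$, and write $\delta=|x_0|$. Substitute $(x,y,w)=(x_0,y_0,w_0)+\varepsilon(X,Y,Z)$. Let $[p]$ be the largest modulus of a coefficient of $p$ after this substitution. Along a subsequence, $p/[p]$ tends to a nonzero limit $\bar p$ for each of $p=p_1,p_2,q$.

Both $[p_1]$ and $[p_2]$ are at least $\varepsilon^2$. Moreover
$$[p_2]\ge\max(\varepsilon^2,\ |y_0|\varepsilon,\ |y_0^2-x_0^3|)\ge c\,\varepsilon\delta^{3/2}.$$
The coefficients of $p_2$ that involve $X$ have orders $\delta^2\varepsilon$, $\delta\varepsilon^2$ and $\varepsilon^3$. So $\bar p_2$ is a polynomial in $Y$ alone.

Suppose $Y$ does not divide $\bar p_1$. Choose small weights, with that of $Y$ much the smallest, so that $\bar p_1$ and $\bar p_2$ have dominant terms and the first is free of $Y$. Then (6.1) applies far along the sequence. A section bounded by one is divided, on a proportionally smaller ball, with coefficients $O(\varepsilon^{-2})$.

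Suppose instead that $Y$ divides $\bar p_1$. The coefficients of $Z^2$, $Z$ and $X$ in $p_1$ are then $o([p_1])$. It follows that $\bar p_1$ is a scalar multiple of $Y$, and that $\varepsilon,|y_0|,|w_0|$ are all $o(\delta)$. So $x\ne0$ on the ball, and $p_1,q$ generate the ideal there.

Since $q$ is free of $Y$, (6.1) applies to $p_1$ and $q$. Expressing $q$ through $p_1,p_2$ gives coefficients $O(\varepsilon^{-2}+\delta^2/[q])$. Now
$$[q]\ge\max(\varepsilon^4,\ |w_0|^3\varepsilon,\ |w_0^4-x_0^5|).$$
If $\delta\le\varepsilon^{4/5}$, then $\delta^2/[q]\le\varepsilon^{8/5-4}=\varepsilon^{-12/5}$. If $\delta>\varepsilon^{4/5}$, then $[q]\ge c\min(\delta^{15/4}\varepsilon,\delta^5)=c\,\delta^{15/4}\varepsilon$, and so $\delta^2/[q]\le C\delta^{-7/4}\varepsilon^{-1}\le C\varepsilon^{-12/5}$. This proves $(\mathrm{Div}_{12/5})$. □

**C. Ranked data.** The fiber walk was designed for $\mathcal X=S_k$, with $T$ the permutation matrix. Yamaguchi, Ogawa and Takemura (2014) proved that $D=3$ connects all fibers for every $k$. Even so, the exponent is unbounded.

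**PROPOSITION 6.2.** If $M\ge6$ is even and $k\ge M^2$, then $\kappa\ge M/3$ for $S_k$.

PROOF: Place $M^2$ of the items at the vertices of an $M\times M$ toroidal grid. Color its squares as a checkerboard and direct the edges clockwise around the black squares. Every square is then a directed 4-cycle.

Choose $t$ so that its off-diagonal part is the adjacency matrix of this digraph. Thus $\mathcal Y_t$ consists of the sequences of $N$ permutations whose nontrivial cycles partition the $2M^2$ edges. A partition into $j$ cycles arises from $\asymp N^j$ sequences, and always $j\le M^2/2$.

Consider any family of more than $M^2/2-M/3$ edge-disjoint cycles. Cycles other than squares have length at least six. Counting edges shows that the family has more than $M^2/2-M$ squares, no two sharing a side. So it has a *full* row and a *full* column, meaning ones with $M/2$ of its squares. Each of these has a single color. A full row and a full column must have the same color, since otherwise two squares share a side where they cross.

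Let $\mathcal B$ be the set of samples whose cycles include a full black row and a full black column. The all-black and all-white partitions show that $\mathcal B$ and its complement both have probability at least $c$.

A step that leaves more than $M^2/2-M/3$ cycles untouched cannot exit $\mathcal B$. For the untouched cycles contain a full row and a full column, and both must be black.

For a given set of $D$ positions, only $O(N^{M^2/2-M/3})$ samples have at most $M^2/2-M/3$ cycles outside those positions. So the indicator of $\mathcal B$ has Dirichlet form $O(N^{-M/3})$ and variance at least $c$. It depends only on the counts. Hence $\tau_N\ge cN^{M/3}$. □

The bottleneck here is the familiar one between even and odd independent sets on a torus. It shows that a degree bound, which makes each step of the fiber walk feasible, does not bound the exponent in the number of steps.
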